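# Superlinear convergence of the nonsymmetric Lanczos method for compact operators with a Gaussian left starting vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsymmetric (two-sided) Lanczos method is studied in exact arithmetic for an arbitrary compact operator, with a fixed right starting vector and Gaussian white noise as left starting vector. If the singular values are $O(j^{-s})$, then every nonzero semisimple eigenvalue present in the right starting vector is almost surely approximated with error $O((q/k)^{2sk})$ after $k$ steps. This is the rate known for selfadjoint operators. The result extends, with an $m$th root, to defective eigenvalues, and it applies to non-selfadjoint elliptic problems. For every compact operator and every nonterminating run, the error is almost surely determined by the Lanczos coefficients up to a factor $e^{o(k)}$, and a residual test removes the spurious Ritz values. For a convection–diffusion model problem the rate is sharp up to the value of $q$. For the same problem and a topologically generic left starting vector, the error exceeds $k^{-5}$ infinitely often.

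## 1. Introduction

The Lanczos method [9] reduces a linear operator to tridiagonal form by a three-term recurrence. The eigenvalues of the tridiagonal matrices, the Ritz values, serve as approximate eigenvalues. Hanke [6] analyzed the method for a compact, selfadjoint, positive definite operator $K$ with eigenvalues of order $j^{-s}$, typically the inverse of an elliptic operator. He bounded the error in the largest eigenvalue after $k$ steps by a multiple of

$$(q/k)^{2sk}, \tag{1.1}$$

and showed for $Lu=-u''$ that only the value of $q$ can be improved.

The method was designed from the outset for nonsymmetric operators as well, where it keeps its short recurrences by using a second, left starting vector. But the variational characterization of the Ritz values, on which (1.1) rests, is lost as soon as the differential operator contains a convection term. The process may break down or come arbitrarily close to doing so, and its behavior depends strongly on the left starting vector; see Gutknecht [5] and Greenbaum [4]. Joubert [7] showed that exact breakdown is exceptional, which does not give a rate. The error bounds of Ye [18] involve the tridiagonal matrices produced by the process, and so are not a priori bounds.

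In another language, the Ritz values are the poles of diagonal Padé approximants to a meromorphic function. These approximants converge in measure and in capacity [13, 14], and almost everywhere if the order is less than two [2]. Hence the poles of the function attract Ritz values. However, spurious poles may occur anywhere [17], and it will be seen below that no superlinear rate holds for all left starting vectors. Randomization has recently been used to stabilize the Rayleigh–Ritz procedure with a full Gaussian matrix [15], and in the analysis of eigensolvers based on rational approximation of the resolvent [16]. In the Lanczos method a single vector generates the entire test space.

The purpose of this paper is to show that one Gaussian left starting vector restores the selfadjoint rate. Let $\lambda\ne0$ be a pole of order $m$ of $(z-K)^{-1}y$, where $y$ is the right starting vector, and let $d_k$ be the distance from $\lambda$ to the nearest Ritz value. In Section 3 it is proved that $d_k^m$ is almost surely bounded by a multiple of (1.1) whenever the singular values of $K$ are $O(j^{-s})$. Nothing is assumed about normality, the location of the spectrum, or completeness of the eigenvectors. The estimate holds for finite $k$, with constants that do not involve the dimension.

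Section 4 dispenses with the decay assumption. If the Krylov space of $y$ is infinite dimensional, then almost surely

$$d_k^{\,m}=e^{o(k)}\,\frac{|\beta_1\cdots\beta_k|^2}{|\lambda|^{2k}}, \tag{1.2}$$

where the $\beta_j$ are the off-diagonal Lanczos coefficients. Spurious Ritz values can occur, but they are few and can be recognized. Section 5 shows that the exponent in (1.1) is optimal, and that "almost surely" cannot be replaced by "whenever there is no breakdown".

The whole analysis is for exact arithmetic. It does not cover the customary choice of equal left and right starting vectors, and it does not determine the best value of $q$.

## 2. The Lanczos process with a random left starting vector

Throughout, $K$ is a compact operator in a separable complex Hilbert space $X$, possibly of finite dimension. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $R(z)=(z-K)^{-1}$. See [3] for the standard inequalities on singular values. Let $\Pi_k$ be the space of polynomials of degree at most $k$, and put

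$$\mathcal K_k(v)=\{\varphi(K)v:\varphi\in\Pi_{k-1}\},\qquad 
\gamma_k(v)=\min\{\|\varphi(K)v\|:\varphi\text{ monic of degree }k\}.$$

The right starting vector $y$ has norm one, and $n_y\le\infty$ denotes the dimension of the span of all $K^jy$.

Near an eigenvalue $\lambda\neq0$ one has

$$R(z)=\sum_j R_j\,(z-\lambda)^j,\qquad R_{-j-1}=(K-\lambda)^jR_{-1}\quad(j\ge0), \tag{2.1}$$

where $R_{-1}$ is the spectral projection. The eigenvalue is called *present in $y$ with index $m$* if $R(z)y$ has a pole of exact order $m\ge1$ at $\lambda$. For a semisimple eigenvalue this means that $R_{-1}y\ne0$ and $m=1$.

The left starting vector is the white noise

$$\ell(u)=\sum_n g_n\langle u,e_n\rangle, \tag{2.2}$$

where $\{e_n\}$ is an orthonormal basis and the $g_n$ are independent standard normal variables, all real or all complex. For matrices this is a vector with independent Gaussian entries. In general $\ell$ will only be applied on the span of countably many fixed vectors, where it is almost surely a well-defined linear functional. One has $\mathbb E|\ell(u)|^2=\|u\|^2$. The real or the imaginary part of $\ell(u)$ therefore has variance at least $\|u\|^2/2$, and

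$$\mathbb P\{|\ell(u)|<t\|u\|\}\le 1.2\,t . \tag{2.3}$$

Write $[\varphi]=\ell(\varphi(K)y)$, and introduce the moments $\mu_j=[z^j]$ and the determinants $D_k=\det(\mu_{i+j})_{i,j=0}^{k-1}$.

Almost surely $D_k\ne0$ for all finite $k\le n_y$, cf. [7]. Indeed, $D_k$ is a polynomial on the dual of $\mathcal K_{2k-1}(y)$, and it equals $\pm1$ at any functional with $\mu_0=\dots=\mu_{k-2}=0$ and $\mu_{k-1}=1$. The support of the distribution of $\ell$ is a real subspace. Its complex span is the whole dual, because no $u\neq0$ has $\ell(u)=0$ almost surely. Hence $D_k$ does not vanish identically on the support, and its zero set has probability zero.

Consequently, for $k<n_y$ there is a unique monic polynomial $p_k$ of degree $k$ with $[p_k\varphi]=0$ for all $\varphi\in\Pi_{k-1}$, and

$$h_k=[p_k^2]=D_{k+1}/D_k\ne0 .$$

These polynomials satisfy

$$p_{k+1}=(z-\alpha_k)p_k-\beta_k^2p_{k-1},\qquad \alpha_k=[zp_k^2]/h_k,\qquad \beta_k^2=h_k/h_{k-1}, \tag{2.4}$$

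with $p_0=1$ and the last term absent for $k=0$. The nonsymmetric Lanczos method uses (2.4) to compute the vectors $w_k=p_k(K)y$ and the functionals $\ell\circ p_k(K)$; see [5]. The *Ritz values* of step $k$ are the zeros of $p_k$, that is, the eigenvalues of the $k\times k$ tridiagonal matrix with entries $\alpha_j,\beta_j$. Note that $h_k=\mu_0\beta_1^2\cdots\beta_k^2$, and that $\ell$ vanishes on $\mathcal K_k(w_k)$.

The associated polynomial is

$$\hat p_k(z)=\ell(W_k(z)),\qquad W_k(z)=R(z)\bigl(p_k(z)y-w_k\bigr). \tag{2.5}$$

Here $W_k$ is a polynomial in $z$ with coefficients in $\mathcal K_k(y)$.

The first lemma is deterministic. Determinant arguments of this kind are familiar from the superlinear theory of GMRES, cf. Moret [10].

**Lemma 2.1.** *Let $\gamma_k(v)>0$. For all $\varphi\in\Pi_k$ and $z\in\mathbb C$,*

$$|\varphi(z)|\le\frac{\|\varphi(K)v\|}{\gamma_k(v)}\prod_{j=1}^k(|z|+\sigma_j). \tag{2.6}$$

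*If $z\ne0$ is not an eigenvalue, then there is a $\varphi\in\Pi_k$ with $\varphi(z)=1$ and*

$$\|\varphi(K)v\|\le\gamma_k(v)\,|z|^{-k}\prod_{j=1}^k(1+\|R(z)\|\sigma_j). \tag{2.7}$$

*Proof.* Let $\rho$ be the minimum of $\|\varphi(K)v\|$ over all $\varphi\in\Pi_k$ with $\varphi(z)=1$. This is the distance from $v$ to $(K-z)\mathcal K_k(v)$. The systems $v,Kv,\dots,K^kv$ and $v,(K-z)v,\dots,(K-z)K^{k-1}v$ differ by a unit triangular transformation, so they span parallelepipeds of equal volume. Thus

$$\gamma_k(v)\operatorname{vol}(v,\dots,K^{k-1}v)=\rho\,\operatorname{vol}\bigl((K-z)v,\dots,(K-z)K^{k-1}v\bigr).$$

A bounded operator enlarges $k$-dimensional volumes at most by the product of its first $k$ approximation numbers. For $K-z$ these are at most $|z|+\sigma_j$, which gives (2.6). For $R(z)=z^{-1}(I+R(z)K)$ they are at most $|z|^{-1}(1+\|R(z)\|\sigma_j)$, which gives (2.7). ∎

For a rational function $F$ of finitely many moments, regarded as independent variables, define

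$$\nabla F=\sum_j\frac{\partial F}{\partial\mu_j}\,K^jy\in X,\qquad 
\dot F=\sum_j\frac{\partial F}{\partial\mu_j}\,\mu_{j+1}=\ell(K\nabla F).$$

The dot is the derivative along the Toda flow, cf. Moser [11].

The next lemma is a version, for complex coefficients, of an anticoncentration inequality of Kane [8]. The rotation argument in the proof is also taken from there.

**Lemma 2.2.** *If $F$ is a homogeneous polynomial of degree $n\geq1$ in the moments, then*

$$\mathbb P\{\|\nabla F\|>t|F|\}\le 9n^2/t,\qquad t>0 .$$

*Proof.* Let $\ell'$ be an independent copy of $\ell$, and let $G(\phi)$ be the value of $F$ at $\ell\cos\phi+\ell'\sin\phi$. By rotation invariance, for each $\phi$ the pair $(G(\phi),G'(\phi))$ has the distribution of $(F,\ell'(\nabla F))$.

Unless it vanishes identically, $G$ is a constant multiple of a product of $n$ factors $G_i=a_i\cos\phi+b_i\sin\phi$ with $|a_i|^2+|b_i|^2=1$. Since $|G_i'|\le1$, the inequality $|G'|>(t/3)|G|$ forces $|G_i|<3n/t$ for some $i$. The real or the imaginary part of $G_i$ is a sinusoid of amplitude at least $1/\sqrt2$. So, for each $i$, this happens for a fraction at most $3\sqrt2\,n/t$ of all angles. Averaging over $\phi$ gives

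$$\mathbb P\{|\ell'(\nabla F)|>(t/3)|F|\}\le3\sqrt2\,n^2/t .$$

By (2.3), conditionally on $\ell$ one has $|\ell'(\nabla F)|\ge\|\nabla F\|/3$ with probability at least $1/2$. The assertion follows because $6\sqrt2<9$. ∎

**Lemma 2.3.** *For $1\le k<n_y$ one has*

$$\nabla h_k=p_k(K)w_k \tag{2.8}$$

*and, identically in $z$,*

$$h_k=p_k\dot{\hat p}_k-\hat p_k\dot p_k-z\,p_k\hat p_k+\mu_0p_k^2 . \tag{2.9}$$

*Proof.* The derivative of $[p_k^2]$ with respect to $\mu_j$ is the coefficient of $z^j$ in $p_k^2$, plus $2[p_k\,\partial p_k/\partial\mu_j]$. The latter term vanishes since $\partial p_k/\partial\mu_j\in\Pi_{k-1}$. This proves (2.8).

Next, in the sense of formal series,

$$p_k\sum_{j\ge0}\mu_jz^{-j-1}-\hat p_k=\sum_{j\ge0}\ell(K^jw_k)z^{-j-1}=h_kz^{-k-1}+\cdots.$$

Therefore $r=\hat p_k/p_k$ has the expansion

$$r=\sum_{j=0}^{2k}\mu_jz^{-j-1}-h_kz^{-2k-1}+O(z^{-2k-2}),$$

and this is an algebraic identity in the moments. It follows that

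$$\dot r-zr+\mu_0=h_kz^{-2k}+O(z^{-2k-1}).$$

After multiplication by $p_k^2$ the left-hand side is the polynomial on the right of (2.9). The right-hand side becomes $h_k+O(1/z)$, so this polynomial equals $h_k$. ∎

Given $0<\delta<1$, put

$$\Gamma=\Gamma_k=500\,k^4/\delta . \tag{2.10}$$

Step $k$ is called *regular* if

- $|\ell(u)|\le\Gamma\|u\|$ for all $u\in\mathcal K_{2k+1}(y)$;
- $\|\nabla h_k\|\le\Gamma|h_k|$.

If $\lambda$ is present with index $m$, a regular step is called *regular at $\lambda$* if in addition

- $|\ell(u)|\le\Gamma\|u\|$ for all $u$ in $V_k=\mathcal K_{2k+1}(y)+\operatorname{span}\{R_{-m}y,\dots,R_0y\}$;
- $|\ell(R_{-m}y)|\ge\|R_{-m}y\|/\Gamma$;
- $\|\nabla F\|\le\Gamma|F|$ for $F=p_k(\lambda)$ and for $F=\hat p_k(\lambda)$.

**Lemma 2.4.** *With probability at least $1-\delta$, all steps $1\le k<n_y$ are regular and, if $\lambda$ is given, those with $k\ge m$ are regular at $\lambda$. In a regular step,*

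$$\gamma_{2k}(y)\le\gamma_k(w_k)\le\|p_k(K)w_k\|\le\Gamma|h_k|\le\Gamma^2\gamma_k(w_k), \tag{2.11}$$

$$|p_k(z)|\le\Gamma^2\prod_{j=1}^k(|z|+\sigma_j),\qquad z\in\mathbb C . \tag{2.12}$$

*Proof.* By Cramer's rule, $D_k$, $D_{k+1}$, $D_kp_k(\lambda)$ and $D_k\hat p_k(\lambda)$ are homogeneous polynomials of degree at most $k+1$. Apply Lemma 2.2 with $t=\Gamma/2$ to each of them. By the quotient rule, the three gradient conditions fail with total probability at most $72(k+1)^2/\Gamma$.

The squared norm of $\ell$ on a fixed subspace has mean equal to the dimension, which here is at most $3k+2$. By Markov's inequality and (2.3), the other conditions fail with probability at most $(3k+4)/\Gamma$. The total for step $k$ is at most $300k^2/\Gamma_k$, and these numbers add up to less than $\delta$.

The first two inequalities in (2.11) follow from the definitions, and the third from (2.8). For the last one, observe that $h_k=\ell(\varphi(K)w_k)$ for every monic $\varphi$ of degree $k$. In particular $\gamma_k(w_k)>0$, and (2.12) follows from (2.6) with $v=w_k$. ∎

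According to (2.11), $p_k$ solves the minimization problem defining $\gamma_k(w_k)$ up to the factor $\Gamma^2$. Its zeros are thus nearly optimal Ritz values, in the sense of [1], for the vector $w_k$ that $p_k$ itself produces. This property takes the place of the missing variational principle.

## 3. A general superlinear upper bound

The error will be estimated in two stages, first by bounding $h_k$ and then by comparing $d_k$ with $h_k$. The decay assumption is

$$\sigma_j\le a\,j^{-s},\qquad j=1,2,\dots, \tag{3.1}$$

with some $a,s>0$. As in [6, 12], the first stage uses a polynomial that vanishes at dominant eigenvalues.

**Lemma 3.1.** *In a regular step,*

$$|h_k|\le2\Gamma^3(3\sigma_1)^k\sigma_1\cdots\sigma_k .$$

*If (3.1) holds, then also*

$$|h_k|\le2\Gamma^3(27a^2)^k(4/k)^{2sk}.$$

*Proof.* By (2.6) with $\varphi=1$ and $z=0$, one has $\gamma_k(w_k)\le\sigma_1\cdots\sigma_k\|w_k\|$. Cauchy's formula on $|z|=2\sigma_1$ and (2.12) give $\|w_k\|\le2\Gamma^2(3\sigma_1)^k$. Since $|h_k|\le\Gamma\gamma_k(w_k)$, the first estimate follows.

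For the second, let $H$ be the orthogonal compression of $K$ to $\mathcal K_{2k+1}(y)$. The dimension $N$ of this space satisfies $k+1\le N\le2k+1$. The singular values of $H$ are bounded by those of $K$, and $\varphi(H)y=\varphi(K)y$ for $\varphi\in\Pi_{2k}$.

Order the eigenvalues $z_1,\dots,z_N$ of $H$ by decreasing modulus, and put $\tau=a(e/k)^s$. Weyl's inequality gives $|z_k|^k\le a^k(k!)^{-s}\le\tau^k$. Thus $|z_j|\le\tau$ and $\sigma_j\le\tau$ for $j\ge k$. With $\varphi(z)=\prod_{j\le k}(z-z_j)$, the function

$$\varphi(z)(z-H)^{-1}=\frac{\operatorname{adj}(z-H)}{\prod_{j>k}(z-z_j)}$$

is analytic for $|z|>\tau$. The norm of the adjugate is the product of the $N-1$ largest singular values of $z-H$. Hence, on $|z|=2\tau$, this function has norm at most $3^kB/\tau$, where

$$B=\prod_{j=1}^k(2\tau+\sigma_j)\le(3\tau)^k\prod_{j=1}^k\max\Bigl\{1,\frac{k}{ej}\Bigr\}^s\le(3\tau)^ke^{sk/e}.$$

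The last step uses $x^n/n!\le e^x$ with $x=k/e$.

Now contract the Cauchy integral for $(\varphi p_k)(H)$ to the circle $|z|=2\tau$, where $|p_k|\le\Gamma^2B$ by (2.12). This yields

$$\gamma_k(w_k)\le\|(\varphi p_k)(H)y\|\le2\Gamma^2\,3^kB^2\le2\Gamma^2(27a^2)^k\bigl(e^{1+1/e}/k\bigr)^{2sk}.$$

Since $e^{1+1/e}<4$, the proof is complete. ∎

Now let $\lambda\ne0$ be present in $y$ with index $m$. Choose $0<\epsilon\le|\lambda|/8$ such that the disk $|z-\lambda|\le\epsilon$ contains no other eigenvalue, and choose $\kappa,\eta>0$ with

$$\|R(z)\|\le\kappa\quad\text{for }|z-\lambda|=\epsilon,\qquad\|R_{-m}y\|\ge\eta .$$

Write

$$p_k(z)=\sum_{j=0}^kc_j(z-\lambda)^j,\qquad M_k=(|\lambda|-\epsilon)^{-k}\prod_{j=1}^k(1+\kappa\sigma_j). \tag{3.2}$$

A small value of $c_0=p_k(\lambda)$ does not by itself produce an accurate Ritz value, for it might be due to many zeros at a moderate distance from $\lambda$. The identity (2.9) serves to exclude this.

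**Lemma 3.2.** *There is a number $\Theta=C\Gamma^\nu\geq1$ such that, in every step $k\ge m$ which is regular at $\lambda$,*

$$|c_j|\le\Theta M_k|h_k|,\qquad0\le j<m, \tag{3.3}$$

$$|h_k|\le\Theta\,|c_0|\,\bigl(|c_m|+M_k|h_k|\bigr). \tag{3.4}$$

*Here $\nu$ depends only on $m$, and $C$ only on $m,\epsilon,\kappa,\eta$ and an upper bound for $\sigma_1$. In particular,*

$$|c_m|\ge\frac1{2\Theta^2M_k}\qquad\text{whenever}\qquad 2\Theta^2M_k^2|h_k|\le1 . \tag{3.5}$$

*Proof.* The symbol $\lesssim$ will denote inequality up to a factor of the form $C\Gamma^\nu$. Comparison of Laurent coefficients in (2.5) gives

$$\sum_{i=0}^{m+j}c_iR_{j-i}y-R_jw_k=\begin{cases}0,&-m\le j\le-1,\\ W_k(\lambda),&j=0.\end{cases} \tag{3.6}$$

In particular $R_jw_k\in V_k$ for these $j$.

For $|z-\lambda|=\epsilon$, take the polynomial $\varphi$ from (2.7) with $v=w_k$. Since $\varphi(z)=1$, the vector $R(z)w_k-R(z)\varphi(K)w_k$ belongs to $\mathcal K_k(w_k)$. Hence

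$$\operatorname{dist}\bigl(R(z)w_k,\mathcal K_k(w_k)\bigr)\le\kappa M_k\gamma_k(w_k)\le\kappa M_k\Gamma|h_k| .$$

By Cauchy's formula, the distance from $R_jw_k$ to $\mathcal K_k(w_k)$ is at most $\epsilon^{-j}$ times this bound. The functional $\ell$ vanishes on $\mathcal K_k(w_k)\subset V_k$ and has norm at most $\Gamma$ on $V_k$. Therefore

$$|\ell(R_jw_k)|\lesssim M_k|h_k|,\qquad -m\le j\le0 .$$

Apply $\ell$ to (3.6). The equations with $j<0$ form a triangular system for $c_0,\dots,c_{m-1}$. Its diagonal entries equal $\ell(R_{-m}y)$ and have modulus at least $\eta/\Gamma$. All entries satisfy $|\ell(R_iy)|\le\Gamma\kappa\epsilon^{-i}$. This proves (3.3). The equation with $j=0$ then gives

$$|\hat p_k(\lambda)|\lesssim|c_m|+M_k|h_k| .$$

Both $F=p_k(\lambda)$ and $F=\hat p_k(\lambda)$ depend only on $\mu_0,\dots,\mu_{2k-1}$. Thus $K\nabla F\in\mathcal K_{2k+1}(y)$, and

$$|\dot F|=|\ell(K\nabla F)|\le\Gamma^2\sigma_1|F|.$$

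Insert this into (2.9) at $z=\lambda$. As $|\lambda|\le\sigma_1$ and $|\mu_0|\le\Gamma$, it follows that

$$|h_k|\le|c_0|\bigl(3\Gamma^2\sigma_1|\hat p_k(\lambda)|+\Gamma|c_0|\bigr),$$

which implies (3.4).

Finally, insert (3.3) for $j=0$ into (3.4) and divide by $|h_k|$. This gives $1\le\Theta^2M_k(|c_m|+M_k|h_k|)$, and hence (3.5). ∎

The main estimate can now be stated. Recall that $d_k$ is the distance from $\lambda$ to the nearest Ritz value of step $k$.

**Theorem 3.3.** *Let $K$ satisfy (3.1), let $\lambda\ne0$ be present in $y$ with index $m$, and let $\ell$ be the white noise (2.2). For every $0<\delta<1$, with probability at least $1-\delta$,*

$$d_k^{\,m}\le c\,\delta^{-\nu}\Bigl(\frac qk\Bigr)^{2sk}\quad\text{for all }m\le k<n_y,\qquad q=4\Bigl(\frac{6a}{|\lambda|}\Bigr)^{1/s}. \tag{3.7}$$

*The exponent $\nu$ depends only on $m$, and the constant $c$ only on $a,s,m,\epsilon,\kappa,\eta$.*

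*Proof.* Work on the event of Lemma 2.4. By (3.4), $c_0\ne0$. The quotient $c_m/c_0$ is the $m$th elementary symmetric function of the numbers $1/(\lambda-\theta)$, where $\theta$ runs through the Ritz values. Therefore

$$d_k^{\,m}\le k^m|c_0/c_m|.$$

If $2\Theta^2M_k^2|h_k|\le1$, then (3.3) and (3.5) give

$$d_k^{\,m}\le2k^m\Theta^3M_k^2|h_k|.$$

Otherwise use $d_k^{\,k}\le|p_k(\lambda)|\le\Gamma^2(2a)^k$, which yields

$$d_k^{\,m}\le(2a)^m\Gamma^2\le2(2a)^m\Gamma^2\Theta^2M_k^2|h_k|.$$

In both cases $d_k^m\le C\Gamma^\nu M_k^2|h_k|$, with new constants.

Since $|\lambda|-\epsilon\ge7|\lambda|/8$ and $27\cdot(8/7)^2=36\cdot48/49$, Lemma 3.1 shows that

$$M_k^2|h_k|\le2\Gamma^3\Bigl(\frac{48}{49}\Bigr)^k\,\prod_{j=1}^k(1+\kappa aj^{-s})^2\;\Bigl(\frac qk\Bigr)^{2sk}.$$

The product is $e^{o(k)}$. The factor $(48/49)^k$ absorbs both this product and the powers of $k$ that come from (2.10). ∎

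In particular, (3.7) holds uniformly for any family of matrices that admits common values of $a,s,m,\epsilon,\kappa,\eta$.

As an application consider

$$Lu=-\operatorname{div}(A\operatorname{grad}u)+b\cdot\operatorname{grad}u+b_0u$$

with Dirichlet conditions on a bounded open set in $\mathbb R^d$. Let the coefficients be bounded, measurable and possibly complex, with $\operatorname{Re}\xi^*A\xi\ge\alpha|\xi|^2$ for some $\alpha>0$. If $L$ is injective, it is an isomorphism from $H_0^1$ onto $H^{-1}$. Then $K=L^{-1}=G^{1/2}SG^{1/2}$ in $L^2$, where $S$ is bounded and $G$ is the inverse Dirichlet Laplacian. Hence

$$\sigma_{2j-1}\le\|S\|\,\sigma_j(G)=O(j^{-2/d}).$$

So if $n_y=\infty$, every semisimple eigenvalue of $L$ whose reciprocal is present in $y$ is almost surely approximated by reciprocal Ritz values with error $O((q/k)^{4k/d})$.

White noise may also be replaced by a genuine element of $X$. Under (3.1) some power $K^r$ is a Hilbert–Schmidt operator, and then

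$$\tilde y=\sum_n\bar g_n\,(K^*)^re_n \tag{3.8}$$

converges almost surely in $X$. Since $\langle K^jy,\tilde y\rangle=\ell(K^jK^ry)$, the starting pair $(y,\tilde y)$ gives the same Ritz values as $(K^ry,\ell)$. The nonzero eigenvalues present in $K^ry$, and their indices, are those of $y$.

## 4. The asymptotic behavior of the Ritz values

In this section $K$ is any compact operator, $n_y=\infty$, and $\ell$ is the white noise (2.2). Since $\delta$ in Lemma 2.4 is arbitrary and there are only countably many eigenvalues, almost surely its conclusions hold for each present eigenvalue with some $\delta>0$. This will be assumed in the proofs. Then $\Gamma$ and $\Theta$ grow only polynomially in $k$, and Lemma 3.1 gives

$$|h_k|^{1/k}\to0 . \tag{4.1}$$

Let $d_k=d_{1,k}\le d_{2,k}\le\dots\le d_{k,k}$ be the distances from $\lambda$ to the Ritz values, counted with multiplicity. The following theorem contains (1.2).

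**Theorem 4.1.** *Almost surely the following holds for every eigenvalue $\lambda\ne0$ present in $y$. If $m$ is its index and $E_k=|h_k|\,|\lambda|^{-2k}$, then $E_k^{1/k}\to0$ and*

$$\lim_{k\to\infty}\bigl(d_{i,k}^{\,m}/E_k\bigr)^{1/k}=1\quad(1\le i\le m),\qquad\liminf_{k\to\infty}d_{m+1,k}^{\,1/k}\ge1 .$$

*Thus exactly $m$ Ritz values converge superlinearly to $\lambda$.*

*Proof.* For each admissible $\epsilon$ one has $M_k^{1/k}\to(|\lambda|-\epsilon)^{-1}$. By (4.1), the condition in (3.5) is met for large $k$. Moreover, (2.12) and Cauchy's estimate give

$$|c_j|\le\Gamma^2\epsilon^{-j}\prod_{i=1}^k(|\lambda|+\epsilon+\sigma_i),\qquad j\ge0 . \tag{4.2}$$

Neither the $c_j$ nor the notion of regularity depends on $\epsilon$, which can be taken arbitrarily small. Hence (3.5) and (4.2) imply $|c_m|^{1/k}\to|\lambda|$. Then (3.3) and (3.4) imply

$$\limsup_{k\to\infty}|c_j/h_k|^{1/k}\le|\lambda|^{-1}\quad(j<m),\qquad\liminf_{k\to\infty}|c_0/h_k|^{1/k}\ge|\lambda|^{-1}.$$

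Fix $t>1$ and an admissible $\epsilon$ with $|\lambda|+\epsilon<t|\lambda|$. For large $k$ the numbers $b_j=|c_j/c_m|$ satisfy

$$b_0\ge t^{-k}E_k,\qquad b_j\le t^kE_k\quad(j<m),\qquad b_j\le t^k\epsilon^{-j}\quad(j>m).$$

Consequently, for large $k$ and all $0<\rho\le t^{-2k}$,

$$\sum_{j>m}b_j\rho^j\le\rho^m/3,\qquad\sum_{0<j<m}b_j\rho^j\le2\rho\,t^kE_k .$$

Suppose in addition that $\rho^m\ge t^{2k}E_k$. Such $\rho$ exist by (4.1). Then $\sum_{j<m}b_j\rho^j\le\rho^m/3$, and by Rouché's theorem $p_k$ has exactly $m$ zeros in $|z-\lambda|<\rho$. This proves

$$d_{m,k}^{\,m}\le t^{2k}E_k,\qquad d_{m+1,k}\ge t^{-2k}.$$

If instead $\rho^m=t^{-2k}E_k$, then $\rho\,t^{2k}\to0$, and for large $k$

$$\sum_{j>0}b_j\rho^j\le2\rho\,t^kE_k+\tfrac43t^{-2k}E_k<b_0 .$$

So $p_k$ has no zero in $|z-\lambda|\le\rho$, that is, $d_{1,k}^{\,m}\ge t^{-2k}E_k$. As $t>1$ was arbitrary, the theorem follows. ∎

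It remains to discuss the other Ritz values. The Ritz vector belonging to a zero $\theta$ of $p_k$ is $u=\varphi(K)y$, where $\varphi(z)=p_k(z)/(z-\theta)$. Its relative residual is

$$\operatorname{res}_k(\theta)=\frac{\|Ku-\theta u\|}{\|u\|}=\frac{\|w_k\|}{\|u\|}.$$

This is the counterpart of the a posteriori bound (2.8) in [6]. Let $\Sigma$ consist of zero and all nonzero eigenvalues present in $y$.

**Theorem 4.2.** *Almost surely the following statements hold.*

(i) *For each $r>0$, the number of Ritz values of step $k$ with $|\theta|\ge r$ is $o(\log k)$.*

(ii) *The sets $\{0\}\cup\{\theta:p_k(\theta)=0,\ \operatorname{res}_k(\theta)\le2^{-k}\}$ converge to $\Sigma$ in the Hausdorff metric.*

*Proof.* (i) Let $Q$ be the projection of $\mathcal K_{k+1}(w_k)$ onto $\mathcal K_k(w_k)$ along $p_k(K)w_k$. By (2.11),

$$\|I-Q\|=\|p_k(K)w_k\|/\gamma_k(w_k)\le\Gamma^2.$$

Since $Q$ is the identity on a hyperplane, all its singular values except the first are at most one. On $\mathcal K_k(w_k)$ the operator $QK$ is represented by the companion matrix of $p_k$. If $n$ Ritz values have modulus at least $r$, the inequalities of Weyl and Horn therefore give

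$$r^n\le(1+\Gamma^2)\,\sigma_1\cdots\sigma_n .$$

For every $t>0$ there is a constant $C_t$ with $\sigma_1\cdots\sigma_nr^{-n}\le C_te^{-tn}$ for all $n$. Thus $n\le t^{-1}\log(2C_t\Gamma^2)$, which proves (i).

(ii) Choose $r>0$ such that no eigenvalue has modulus $r$. Then

$$w_k=\frac1{2\pi i}\int_{|z|=r}p_k(z)R(z)y\,dz+\sum_{\lambda\in\Sigma,\ |\lambda|>r}\ \sum_{j=0}^{m-1}c_jR_{-j-1}y ,$$

where $m$, $c_j$ and $R_j$ refer to the respective $\lambda$. The integral has norm at most $e^{o(k)}r^k$ by (2.12). The finite sum decays superlinearly by (3.3) and (4.1). Letting $r\to0$ gives $\|w_k\|^{1/k}\to0$.

Let $\theta$ be a Ritz value nearest to $\lambda\in\Sigma\setminus\{0\}$, and let $\varphi_j$ be the Taylor coefficients at $\lambda$ of $p_k(z)/(z-\theta)$. Then

$$c_m=\varphi_{m-1}-(\theta-\lambda)\varphi_m.$$

By (2.12) and Cauchy's estimate, $\varphi_m$ grows at most exponentially. Since $|\theta-\lambda|^{1/k}\to0$ and $|c_m|^{1/k}\to|\lambda|$, it follows that $|\varphi_{m-1}|^{1/k}\to|\lambda|$.

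Now $R_{-1}u=\sum_{j<m}\varphi_jR_{-j-1}y$. The vectors in this sum form a Jordan chain and are linearly independent. Hence $\|u\|\ge c|\varphi_{m-1}|$ with $c>0$ independent of $k$, and $\operatorname{res}_k(\theta)^{1/k}\to0$. So each nonzero point of $\Sigma$ is the limit of Ritz values that pass the test.

Conversely, all Ritz vectors lie in the closed span $Y$ of the vectors $K^jy$. The spectral projection of a nonzero eigenvalue that is not present in $y$ annihilates $Y$. Hence the spectrum of $K|_Y$ is contained in $\Sigma$. Outside any neighborhood of $\Sigma$ the resolvent of $K|_Y$ is bounded, so there $\operatorname{res}_k(\theta)$ is bounded away from zero. Since $\Sigma$ can accumulate only at zero, (ii) follows. ∎

The residual test cannot be omitted in general. Let $K=\operatorname{diag}(1,-1,\frac12,-\frac12,\dots)$, let $y$ be a multiple of $(y_1,y_1,y_2,y_2,\dots)$, and let $\ell$ have real coordinates $g_1,g_1',g_2,g_2',\dots$.

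Suppose first that $y_1,\dots,y_j$ are positive, the remaining $y_i$ vanish, and $k=2j-1$. Heine's formula expresses $D_kp_k$ as a sum over the $k$-element subsets of the $2j$ eigenvalues involved. As $y_j\to0$, the two subsets that omit $1/j$ or $-1/j$ dominate. Therefore

$$p_k(z)\to\Bigl(z-\frac{\xi_j}{j}\Bigr)\prod_{i<j}(z^2-i^{-2}),\qquad\xi_j=\frac{g_j-g_j'}{g_j+g_j'} .$$

By continuity one can choose positive $y_1,y_2,\dots$ recursively, decreasing so fast that $p_{2j-1}$ has a zero within distance one of $\xi_j/j$ with probability at least $1-2^{-j}$. The $\xi_j$ are independent Cauchy variables. By the two Borel–Cantelli lemmas, the set of all Ritz values is then almost surely unbounded.

## 5. A model problem

This section examines the sharpness of Theorem 3.3 and the role of randomness in it. Theorem 4.1 and (2.11) give the general lower bound

$$d_k^{\,m}\ge e^{-o(k)}\,|\lambda|^{-2k}\,\gamma_{2k}(y)\qquad\text{almost surely}. \tag{5.1}$$

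It follows that the exponent in (3.7) is optimal for every $s$ and $m$. Indeed, let $K$ be the direct sum of an $m\times m$ Jordan block with eigenvalue $\lambda\neq0$ and the weighted shift $e_{j-1}\mapsto j^{-s}e_j$, $j\geq1$. Let $\sqrt2\,y$ be the sum of $e_0$ and a cyclic unit vector of the block. Then (3.1) holds for some $a$, and $\gamma_{2k}(y)\ge((2k)!)^{-s}/\sqrt2$.

For a differential operator, add a convection term to the model problem of [6]:

$$Lu=-u''+bu',\qquad u(0)=u(1)=0,\qquad b\in\mathbb R. \tag{5.2}$$

Let $X=L^2(0,1)$, $K=L^{-1}$ and $y\equiv1$. The substitution $u=e^{bt/2}v$ turns $L$ into $-v''+b^2v/4$. Hence (3.1) holds with $s=2$, all eigenvalues are simple, and the eigenfunctions $e^{-bt/2}\sin j\pi t$ of $K^*$ are complete. The first of them is positive, so $\lambda=(\pi^2+b^2/4)^{-1}$ is present in $y$.

**Lemma 5.1.** *For this problem there is a $c>0$, depending only on $b$, such that $\gamma_n(y)\ge(c/n)^{2n}$ for all $n\ge1$. In particular $n_y=\infty$.*

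*Proof.* Let $u=\varphi(K)y$ with $\varphi$ monic of degree $n$, and let $\mathcal D$ be the differential expression in (5.2). From $\mathcal DKv=v$ and $\mathcal Dy=0$ one obtains $\mathcal D^nu=1$. With $\psi(t)=(t(1-t))^{2n}$, integration by parts gives

$$\frac12\Bigl(\frac3{16}\Bigr)^{2n}\le\int_0^1\psi\,dt=\int_0^1u\,(\mathcal D^*)^n\psi\,dt .$$

Cauchy's estimate on disks of radius one shows that $|\psi^{(j)}|\le j!\,4^{2n}$ on $[0,1]$. The last integral is therefore at most $(1+|b|)^n(2n)!\,4^{2n}\|u\|$. ∎

**Theorem 5.2.** *Consider the model problem (5.2), with $y\equiv1$ and $\lambda=(\pi^2+b^2/4)^{-1}$.*

(i) *There are constants $0<q_0<q_1$ such that, with white noise as left starting vector, almost surely*

$$(q_0/k)^{4k}\le d_k\le(q_1/k)^{4k}\qquad\text{for all large }k.$$

(ii) *For all $\tilde y$ in a dense $G_\delta$ subset of $L^2(0,1)$, the process with $\ell=\langle\,\cdot\,,\tilde y\rangle$ never breaks down, and yet $d_k>k^{-5}$ for infinitely many $k$.*

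*Proof.* Part (i) follows from Theorem 3.3, (5.1) and Lemma 5.1.

For (ii), let $U_k$ be the open set of all $\tilde y$ for which $D_k\ne0$ and $d_k>k^{-5}$. Each set $\{D_k\ne0\}$ is open and dense. By Baire's theorem it suffices to show that $\bigcup_{k\ge k_0}U_k$ is dense for every $k_0$.

Let $\tilde y_0$ be a finite combination of eigenfunctions of $K^*$ in which the first one occurs. Such vectors are dense, and

$$\langle\varphi(K)y,\tilde y_0\rangle=\sum_{i=1}^n\omega_i\varphi(z_i)$$

with nonzero weights $\omega_i$ and distinct nodes $z_1=\lambda,z_2,\dots,z_n$.

For large $k$ put $N=k-n+1$ and $r=2k^{-5}$. Replace $\varphi(\lambda)$ in this sum by the mean of $\varphi$ over $N$ equally spaced points on $|z-\lambda|=r$. The result is a quadrature rule with $k$ distinct nodes and nonzero weights.

The change involves only the Taylor coefficients of $\varphi$ at $\lambda$ of orders $N,2N,\dots$. For $\varphi\in\Pi_{2k-1}$, (2.6) and Lemma 5.1 therefore bound its modulus by

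$$2|\omega_1|r^N\max_{|z-\lambda|=1}|\varphi(z)|\le2|\omega_1|\,r^N(Ck)^{4k}\,\|\varphi(K)y\| .$$

The factor $r^N(Ck)^{4k}$ tends to zero. By the Riesz representation theorem on $\mathcal K_{2k}(y)$, there are vectors $\tilde y_k\to\tilde y_0$ whose moments $\mu_0,\dots,\mu_{2k-1}$ are those of the new rule.

For $\tilde y_k$, the determinant $D_k$ is the product of the weights and a squared Vandermonde determinant, so it is nonzero. The polynomial vanishing at the $k$ nodes satisfies the orthogonality conditions, so the Ritz values are the nodes. Thus $d_k=r$ and $\tilde y_k\in U_k$ for all large $k$. ∎

Part (i) also holds for the random function $\tilde y\in L^2(0,1)$ given by (3.8) with exponent one, because $\gamma_n(Ky)\ge\gamma_{n+1}(y)$. The left starting vectors in $L^2(0,1)$ that give superlinear convergence therefore have full measure for this Gaussian distribution, but form a set of the first category. This is so even for $b=0$, where $K$ is selfadjoint.
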